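\documentclass[12pt,reqno]{amsart}
\usepackage{fullpage,amsmath,amsthm,amssymb}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{cor}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\numberwithin{equation}{section}
\newcommand{\X}{\mathcal X}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\F}{\mathcal F}
\newcommand{\G}{\mathcal G}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\DeclareMathOperator*{\argmin}{arg\,min}
\DeclareMathOperator{\prox}{prox}
\DeclareMathOperator{\Var}{Var}

\begin{document}

\title{When is a Support Vector Machine a Conditional Expectation?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Holmes and Sengupta expressed the ridge regression solution as a conditional expectation in a Gaussian model, and hence as a Gaussian Radon transform. We strengthen their theorem to a necessary and sufficient condition in which the convex loss, the prior and the noise may all vary. The result covers every continuous strictly positive definite kernel on a connected domain of dimension at least two, for square-integrable priors and exchangeable repeated measurements satisfying a mild nondegeneracy condition. A nontrivial support vector machine is a conditional expectation exactly when its loss is quadratic and the entire posterior is given, up to one random scale, by the Gaussian Radon transform. In particular, the hinge and logistic machines are not conditional expectations in any such model. The characterization fails for the exponential kernel on the line.
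\end{abstract}

\maketitle

\section{Introduction}

Learning from examples begins with inputs $p_1,\dots,p_n$ in a set $\X$ and outputs $y_1,\dots,y_n$, and asks for a prediction at a new input $p$. A \emph{support vector machine} (SVM) answers with $\hat f(p)$, where
\begin{equation}\label{E:svm}
\hat f=\argmin_{f\in H}\Big(\sum_{j=1}^n\ell\big(y_j,f(p_j)\big)+\lambda\|f\|^2\Big).
\end{equation}
Here $H$ is the reproducing kernel Hilbert space of a kernel $K$ on $\X$, $\lambda>0$, and the \emph{loss} $\ell(y,x)$ is convex in $x$. The square loss $(y-x)^2$ gives ridge regression, and the hinge loss $(1-yx)_+$ gives the usual classifier. The loss that is $0$ for $x=y$ and $\infty$ otherwise gives spline interpolation.

The correspondence between smoothing and Gaussian processes goes back to Kimeldorf and Wahba \cite{KW}. Holmes and Sengupta \cite[Theorem 3.2]{HS} placed it on an abstract Wiener space, carrying a centered Gaussian process $\tilde K_p$ with covariance $K$ and independent standard Gaussian errors $\tilde e_j$. For the square loss they proved that
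\begin{equation}\label{E:HS}
\hat f(p)=\E\big[\tilde K_p\,\big|\,\tilde K_{p_j}+\sqrt\lambda\,\tilde e_j=y_j,\ 1\le j\le n\big]=G\tilde K_p(L),
\end{equation}
where $G$ is the Gaussian Radon transform and $L$ is an affine subspace determined by the data. They also proposed using $G$ to predict nonlinear quantities, such as a future maximum.

Three choices enter \eqref{E:HS}: a quadratic loss, a Gaussian prior, and additive Gaussian noise. We determine how far they can be varied, all at once, if the SVM is to remain a conditional expectation for every training set. Under the hypotheses of Section \ref{S:back}:
\begin{itemize}
\item We show that an SVM is a conditional expectation if and only if, apart from a trivial case, its loss is quadratic and \emph{every} functional is predicted by the Gaussian Radon transform, up to one random scale (Theorem \ref{T:main}). Thus the first equality in \eqref{E:HS} already forces the nonlinear predictions proposed in \cite{HS}, up to that scale.
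\item We deduce that no model makes the hinge or logistic SVM a conditional expectation (Corollary \ref{C:none}). Among losses $\varphi(y-x)$, only the ridge and spline models of \cite{HS} and their scale mixtures occur (Theorem \ref{T:dist}).
\item For the square loss we allow arbitrary kernels, and find exactly those for which \eqref{E:HS} has such a converse (Theorem \ref{T:ridge}).
\item We show that a hypothesis on the kernel is needed: for $e^{-|p-q|}$ on the line, the hard-margin classifier \emph{is} a conditional expectation (Section \ref{S:hyp}).
\end{itemize}

The identity \eqref{E:HS} has been extended in several ways. Steinwart \cite{St} treats jointly Gaussian observations with values in a Banach space. The identity is known to survive a common random rescaling of signal and noise, as in the Student-$t$ processes of \cite{SWG}. An asymptotic form of it for some non-Gaussian fields is proved in \cite{BA}. For other losses, and for nonlinear observations, the known results identify the minimizer as a posterior \emph{mode} \cite{So,ABBP,CHOS}.

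The closest converse results that we know concern linear predictors. Goel and DeGroot \cite{GD} derive normality from linear posterior means in a finite linear model with independent errors. Diaconis and Ylvisaker \cite{DY} characterize conjugate priors in this way within an exponential family. Hardin \cite{Ha} obtains elliptical symmetry from linearity of regression on arbitrary linear combinations of the variables. Results that condition only on values of a process, with added hypotheses on conditional variances, are in \cite{Sz,Br}. In our problem the predictor \eqref{E:svm} is nonlinear in the data, and the likelihood is not specified.

\subsection{Modes and Means in Finite Dimensions}

Suppose for the moment that $H$ is finite-dimensional. Then \eqref{E:svm} is the mode of the density proportional to
$$\exp\Big(-\frac1{2\lambda}\sum_j\ell\big(y_j,f(p_j)\big)-\frac12\|f\|^2\Big),$$
and for most losses the mean of this density lies elsewhere. This does not answer our question, because $\hat f$ could be the posterior mean in a different model. Gribonval \cite{Gri} showed that such coincidences occur: under Gaussian noise of a fixed level, posterior means solve penalized least squares problems whose penalty need not be the negative log prior. We therefore assume no relation between the model and the loss.

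What removes this freedom is a continuum of inputs. We will see that the value of the unknown function at a point near $p$ acts as a measurement of its value at $p$, with a Gaussian error whose variance $t$ can be adjusted. As $t$ varies, a conditional mean evolves by the viscous Burgers equation and a minimizer by the inviscid one; see Darbon and Langlois \cite{DL} for these two descriptions. If the mean and the minimizer agree, the viscous term must vanish, and the loss must be quadratic.

Section \ref{S:back} sets out the framework. Section \ref{S:main} contains the theorems, and Section \ref{S:hyp} the examples. Appendices \ref{A:lin} and \ref{A:lem} prove the auxiliary results.

\section{Background}\label{S:back}

\subsection{Kernels and interpolation}

Throughout, $H$ is real and separable, $K_p=K(p,\cdot)$, and $H_0$ is the linear span of the $K_p$. For finite $A\subset\X$, let $\Pi_A$ be the orthogonal projection onto $H_A=\operatorname{span}\{K_a:a\in A\}$, and put
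$$K^A(p,q)=\la K_p-\Pi_AK_p,\,K_q-\Pi_AK_q\ra.$$
A kernel \emph{splits} a set if the set has a partition into two nonempty parts such that the kernel vanishes on pairs from different parts.

\begin{definition}
Let $\X$ be a separable metric space in which every point is an endpoint of an arc. A continuous strictly positive definite kernel $K$ on $\X$ is \emph{admissible} if there is no finite set $A$, empty or not, for which $K^A$ splits $\X\setminus A$.
\end{definition}

Since $K^A$ is continuous and $K^A(q,q)>0$ off $A$, both parts of a splitting would be open. Hence \emph{every continuous strictly positive definite kernel on a connected manifold of dimension at least two is admissible}.

On $\R$, a nonzero stationary kernel is admissible if it has a spectral density with finite second moment, as the Gaussian kernel does. Indeed, $a\mapsto K_a$ is then differentiable, and $K'_a\notin H_A$ by the spectral representation. For $a\in A$ we get $K^A(a-\epsilon,a+\epsilon)\sim-\epsilon^2\|K_a'-\Pi_AK_a'\|^2$, so adjacent intervals of $\R\setminus A$ lie in the same part.

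If $K$ is admissible on $\X$, then $K^A$ is admissible on $\X\setminus A$.

Let $K$ be strictly positive definite. If $f_A$ is the interpolant of least norm for given values on $A$, and $p\notin A$, then
\begin{equation}\label{E:onept}
\min\big\{\|f\|^2:f=f_A\text{ on }A,\ f(p)=x\big\}=\|f_A\|^2+\frac{(x-f_A(p))^2}{K^A(p,p)}.
\end{equation}
For a process $(F_p)_{p\in\X}$ we write $F_A=(F_a)_{a\in A}$, and $F(h)=\sum c_pF_p$ when $h=\sum c_pK_p\in H_0$. The least-norm interpolant of $F_A$ takes the value $F(\Pi_AK_q)$ at $q$.

\subsection{The Gaussian Radon transform}

We use the construction of \cite[Section 3.1]{HS}. Let $H'$ be a separable infinite-dimensional Hilbert space, and complete $H\oplus H'$ in a measurable norm. Let $L\subset H\oplus H'$ be a closed affine subspace and $x_L$ its point nearest the origin. By \cite{HS12} and \cite[Section 2.2]{HS}, there are a probability measure $\mu_L$ on the completion and a linear map $I:H\oplus H'\to L^2(\mu_L)$ with the following property. Each $I(k)$ is Gaussian with mean $\la k,x_L\ra$, and its variance is the squared norm of the projection of $k$ onto $L-x_L$. The \emph{Gaussian Radon transform} is $G\Psi(L)=\int\Psi\,d\mu_L$.

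Put $\tilde K_p=I(K_p,0)$ and $\tilde e_j=I(0,e_j)$, with the $e_j$ orthonormal in $H'$. When no subspace is named, these variables are taken under Wiener measure, which is the case $L=H\oplus H'$.

We call a function on $\R$ \emph{quadratic} if it has the form
\begin{equation}\label{E:quad}
x\mapsto w(x-U)^2+c,\qquad w\in[0,\infty],\quad U,c\in\R,
\end{equation}
with $\infty\cdot0=0$. The case $w=\infty$ is an interpolation constraint. To finitely many quadratic losses, with parameters $w_j,U_j$ and inputs $p_j$ for $j\in D$, we attach
\begin{equation}\label{E:LD}
L_D=\bigcap_{j\in D,\ w_j>0}\Big[\big\la\big(K_{p_j},\sqrt{\lambda/w_j}\,e_j\big),\cdot\big\ra=U_j\Big].
\end{equation}
The least squared norm of a point of $L_D$ with first component $f$ is $\|f\|^2+\lambda^{-1}\sum w_j(f(p_j)-U_j)^2$. So, if $L_D$ is nonempty, the first component of $x_{L_D}$ is the SVM solution $\hat f_D$. Applying the same remark to $L_D-x_{L_D}$, we see that under $\mu_{L_D}$ the variable $I(h,0)$ has mean $\la h,\hat f_D\ra$ and variance
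\begin{equation}\label{E:var}
\sup\big\{\la h,g\ra^2:\|g\|_D\le1\big\},\qquad \|g\|_D^2=\|g\|^2+\lambda^{-1}\sum_{j\in D}w_jg(p_j)^2.
\end{equation}

\subsection{Losses and models}

Outputs lie in a standard Borel space $\mathcal Y$. A \emph{loss} is a Borel function $\ell:\mathcal Y\times\R\to[0,\infty]$ such that each $\ell(y,\cdot)$ is convex, lower semicontinuous and somewhere finite.

An input may be measured repeatedly. We index observations by $j=(p,i)\in\X\times\mathbb N$ and write $p_j=p$.

\begin{definition}
A \emph{model} consists of square-integrable real random variables $F_p$, $p\in\X$, and $\mathcal Y$-valued random variables $Y_j$, $j\in\X\times\mathbb N$, such that, with $\ell_j=\ell(Y_j,\cdot)$:
\begin{itemize}
\item[(M1)] the joint law of the outputs is unchanged when finitely many outputs at one input are permuted;
\item[(M2)] each $F_p$ is measurable with respect to the collection of all outputs;
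\item[(M3)] for each $p$, almost surely $0$ is not an interior point of $I_p=\bigcap_i\argmin\ell_{p,i}$.
\end{itemize}
\end{definition}

Condition (M1) holds whenever the outputs are drawn independently from a random family of distributions indexed by the input. Condition (M2) is a normalization: replacing $F_p$ by its conditional expectation given all outputs changes no posterior mean. Condition (M3) is automatic unless some $\ell(y,\cdot)$ is finite and constant near $0$. For the $\epsilon$-insensitive loss $(|y-x|-\epsilon)_+$ it says that $\sup_i|Y_{p,i}|\ge\epsilon$.

For finite $D\subset\X\times\mathbb N$, let $\hat f_D$ be the SVM trained on $Y_D=(Y_j)_{j\in D}$, with $\hat f_\emptyset=0$. We call the SVM \emph{exact} for the model if, for every finite $D$, its objective is almost surely finite somewhere and
\begin{equation}\label{E:exact}
\E[F_p\mid Y_D]=\hat f_D(p)\qquad\text{for all }p\in\X.
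\end{equation}
All $\sigma$-algebras are completed, and $\F_p=\sigma(Y_{p,i}:i\ge1)$. Identities between random variables hold almost surely for each fixed choice of indices.

By a \emph{scaled Gaussian model with noise level} $\gamma\ge0$ we mean one whose finite-dimensional laws are those of
\begin{equation}\label{E:scaled}
F_p=\sqrt V\,\tilde K_p,\qquad Y_j=\sqrt V\big(\tilde K_{p_j}+\sqrt\gamma\,\tilde e_j\big),
\end{equation}
where $V\ge0$ is integrable and independent of the Gaussian variables. The model of \cite{HS} has $V=1$.

\section{Support Vector Machines and the Gaussian Radon Transform}\label{S:main}

\begin{theorem}\label{T:main}
Let $K$ be an admissible kernel, $\ell$ a loss and $\lambda>0$. The SVM is exact for a model $(F,Y)$ if and only if there is an integrable random variable $V\ge0$ with the following properties.
\begin{itemize}
\item[(i)] On $\{V=0\}$, each $F_p$ is $0$ and each $\ell_j$ is minimized at $0$.
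\item[(ii)] On $\{V>0\}$, each $\ell_j$ is quadratic, each subspace $L_D$ in \eqref{E:LD} is nonempty, and
\begin{equation}\label{E:main}
\E\big[\Phi(F)\mid V,Y_D\big]=G\Phi_V\big(V^{-1/2}L_D\big)
\end{equation}
for every finite $D$ and every product-measurable $\Phi:\R^\X\to[0,\infty]$. Here $\Phi_v=\Phi\big((\sqrt v\,\tilde K_p)_{p\in\X}\big)$.
\end{itemize}
\end{theorem}

The case $D=\emptyset$ says that the prior is a scale mixture of the Gaussian process $\tilde K$. Note that we have not even assumed that the covariance of $F$ is a multiple of $K$.

We first show that exactness allows us to condition on values of $F$ itself.

\begin{lemma}\label{L:pin}
Let $K$ be strictly positive definite and the SVM exact. Let $D$ be finite, with set of inputs $P$, and let $A\subset\X$ be finite.
\begin{itemize}
\item[(a)] If $P\subset A$, then $\E[F(h)\mid Y_D,F_A]=F(\Pi_Ah)$ for all $h\in H_0$.
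\item[(b)] If $P\setminus A=\{p\}$, and $S$ is the sum of the $\ell_j$ with $j\in D$ and $p_j=p$, then
$$\E[F_p\mid Y_D,F_A]=\argmin_{x\in\R}\Big(S(x)+\lambda\,\frac{(x-F(\Pi_AK_p))^2}{K^A(p,p)}\Big).$$
\end{itemize}
\end{lemma}

\begin{proof}
We begin by showing that each $F_q$ is $\F_q$-measurable. Let $C$ be a finite set of observations at inputs other than $q$. Let $\psi_C(x)$ be the least value of the SVM objective for $C$ subject to $f(q)=x$. It is convex, and it is finite by strict positive definiteness. Put $S_n=\ell_{q,1}+\dots+\ell_{q,n}$. By \eqref{E:exact}, the minimizer $x_n^C$ of $\psi_C+S_n$ is a martingale in $n$, converging to $x^C=\E[F_q\mid Y_C,\F_q]$.

Consider the event $x^C\ne x^\emptyset$, and let $s<t$ be rationals strictly between these two numbers. For large $n$, the function $S_n$ is finite on $[s,t]$. One of $\psi_C+S_n$ and $\psi_\emptyset+S_n$ is nondecreasing there and the other is nonincreasing. So $S_n(t)-S_n(s)$ stays between $\psi_C(s)-\psi_C(t)$ and $\psi_\emptyset(s)-\psi_\emptyset(t)$.

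The differences $\ell_{q,i}(t)-\ell_{q,i}(s)$, set to $0$ when a term is infinite, are exchangeable. A random walk is almost surely unbounded unless its steps vanish. By de Finetti's theorem, all these differences therefore vanish almost surely on our event. Thus every $\ell_{q,i}$ is finite and constant strictly between $x^\emptyset$ and $x^C$, and both points belong to the closed interval $I_q$.

By (M3), $I_q$ then lies in $[0,\infty)$ or in $(-\infty,0]$. In the first case let $\alpha$ be its left endpoint. Since $\psi_\emptyset(x)=\lambda x^2/K(q,q)$, the function $\psi_\emptyset+S_n$ is larger at every point to the right of $\alpha$ than at $\alpha$. Hence $x_n^\emptyset\le\alpha$, and so $x^\emptyset=\alpha<x^C$. In the second case, likewise, $x^C<x^\emptyset$.

Let $\varsigma=1$ if $I_q\subset[0,\infty)$ and $\varsigma=-1$ otherwise. This sign is $\F_q$-measurable, so
$$\E|x^C-x^\emptyset|=\E\big[\varsigma\,(x^C-x^\emptyset)\big]=0.$$
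As $C$ was arbitrary, (M2) gives $F_q=\E[F_q\mid\F_q]$.

Now let $D_n=D\cup(A\times\{1,\dots,n\})$. By martingale convergence, $\hat f_{D_n}(q)$ tends to the conditional expectation of $F_q$ given $Y_D$ and all $\F_a$, $a\in A$. For $q\in A$ this limit is $F_q$. In case (a), $\hat f_{D_n}$ is the least-norm interpolant of its values on $A$. In case (b), \eqref{E:onept} shows that $\hat f_{D_n}(p)$ is the stated minimizer, with these values in place of $F_A$. Both expressions are continuous in the values, so we may pass to the limit. The limits are functions of $(Y_D,F_A)$, and the tower property finishes the proof.
\end{proof}

Part (a) is a statement about linear regressions. We use it through the following result, proved in Appendix \ref{A:lin}.

\begin{prop}\label{P:lin}
Let $K$ be admissible, and let $F$ be a square-integrable process with $\E[F(h)\mid F_A]=F(\Pi_Ah)$ for all $h\in H_0$ and all finite $A$. Then there is an integrable $V\ge0$ such that, given $V$, the process $F$ is centered Gaussian with covariance $VK$. Moreover, $V=\lim_n n^{-1}\sum_{i\le n}F(u_i)^2$ for each orthonormal sequence $(u_i)$ in $H_0$.
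\end{prop}

For a proper lower semicontinuous convex function $u$ on $\R$ and $t>0$, we write $\prox_{tu}(z)$ for the minimizer of $u(x)+(x-z)^2/(2t)$.

\begin{proof}[Proof of Theorem \ref{T:main}]
Suppose (i) and (ii) hold. On $\{V=0\}$ both $F_p$ and $\hat f_D$ vanish. On $\{V>0\}$, formula \eqref{E:main} gives $\E[F_p\mid V,Y_D]=\hat f_D(p)$. Exactness follows by the tower property.

Conversely, suppose the SVM is exact. Lemma \ref{L:pin}(a) with $D=\emptyset$ and Proposition \ref{P:lin} provide $V$. They also give \eqref{E:main} for $D=\emptyset$, and $F_p=0$ on $\{V=0\}$. Now fix a nonempty $D$, with set of inputs $P$.

\smallskip
\emph{Step 1: the process away from $P$.} Let $E\in\sigma(Y_D,F_P)$ have positive probability. Under $\mathbb P(\cdot\mid E)$, Lemma \ref{L:pin}(a) shows that the process $F(K_q-\Pi_PK_q)$, $q\in\X\setminus P$, satisfies the hypothesis of Proposition \ref{P:lin} with kernel $K^P$. Its scale variable is again $V$, since both can be computed from one orthonormal sequence in $H_0\cap H_P^\perp$. As $E$ was arbitrary,
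\begin{equation}\label{E:resid}
\E\big[e^{iF(h)}\mid V,Y_D,F_P\big]=e^{-V\|h\|^2/2}\qquad\text{for }h\in H_0\cap H_P^\perp.
\end{equation}

\emph{Step 2: a nearby value as a noisy measurement.} Fix $p\in P$, and put
$$P'=P\setminus\{p\},\quad \G=\sigma(Y_D,F_{P'}),\quad k=K_p-\Pi_{P'}K_p,\quad m=F(\Pi_{P'}K_p).$$
Choose an arc from $p$ to a point $q'$ that meets $P$ only at $p$. For $q$ in the interior of the arc, let $A=P'\cup\{q,q'\}$ and $\sigma^2=K^A(p,p)$. This number is positive, depends continuously on $q$, and tends to $0$ as $q\to p$. Hence every $t$ in some interval $(0,t_0)$ is obtained, for a suitable $q$, from
$$\frac1{\sigma^2}=\frac1{\|k\|^2}+\frac1t.$$

Fix such $t$ and $q$. Then $\|\Pi_Ak\|^2=\|k\|^2-\sigma^2=\sigma^2\|k\|^2/t$. It follows that
$$r=\frac{t}{\sigma^2}\,\Pi_Ak-k$$
is orthogonal to $k$ and to $H_{P'}$, hence to $H_P$, and that $\|r\|^2=t$. In the plane $H_A\ominus H_{P'}$ choose a unit vector $r'$ orthogonal to $\Pi_Ak$. It is orthogonal to $H_P$ and to $r$. With $Z=F_p+F(r)$ we have
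$$\sigma(F_A)=\sigma\big(F_{P'},Z,F(r')\big),\qquad \frac{F(\Pi_AK_p)}{\sigma^2}=\frac m{\|k\|^2}+\frac Zt.$$
Lemma \ref{L:pin}(b) therefore reads
\begin{equation}\label{E:u}
\E[F_p\mid\G,Z,F(r')]=\prox_{tu}(Z),\qquad u(x)=\frac{S(x)}{2\lambda}+\frac{(x-m)^2}{2\|k\|^2}.
\end{equation}
The random function $u$ is determined by $\G$ and does not depend on $t$.

By \eqref{E:resid}, given $(\G,V,F_p)$ the variables $F(r)$ and $F(r')$ are independent centered Gaussians with variances $Vt$ and $V$. Let $W$ be bounded and measurable with respect to $(\G,Z)$. Testing \eqref{E:u} against $We^{isF(r')}$ gives
$$\E\big[(F_p-\prox_{tu}(Z))\,W\,e^{-s^2V/2}\big]=0\qquad\text{for all }s\in\R.$$
By uniqueness of Laplace transforms,
\begin{equation}\label{E:prox}
\E[F_p\mid\G,V,Z]=\prox_{tu}(Z).
\end{equation}

\emph{Step 3: the loss.} Pass to regular conditional laws given $(\G,V)$. Then $(F_p,Z)$ is distributed as $(F_p,F_p+\sqrt{Vt}\,N)$, with $N$ an independent standard Gaussian. Outside a single null set, \eqref{E:prox} holds for all rational $t\in(0,t_0)$. On $\{V>0\}$ we may thus apply Lemma \ref{L:burg}. It leaves two possibilities:
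\begin{itemize}
\item $u$ is a polynomial of degree two, and the conditional density of $F_p$ is proportional to $e^{-u/V}$;
\item $u$ is finite at only one point, and $F_p$ equals that point.
\end{itemize}
Taking $D=\{j\}$, and recalling that $\ell_j\ge0$, we find that $\ell_j$ has the form \eqref{E:quad} on $\{V>0\}$. On $\{V=0\}$, with the same $D$, we have $F_p=Z=m=0$. There \eqref{E:prox} gives $0\in\partial u(0)$, so $0\in\partial\ell_j(0)$. This proves (i).

\smallskip
\emph{Step 4: the posterior.} Return to a general $D$ and condition on $(V,Y_D)$, with $V>0$. In terms of the values $x\in\R^P$, the SVM objective is
$$J(x)=\sum_{j\in D}\ell_j(x_{p_j})+\lambda\,x^{T}K_P^{-1}x,$$
where $K_P$ is the Gram matrix. Its minimizer is $\hat x=\hat f_D|_P$. If a coordinate $p$ carries an infinite weight, Step 3 gives $F_p=\hat x_p$. With those coordinates fixed, $J(x)=J(\hat x)+\lambda(x-\hat x)^TM(x-\hat x)$ in the remaining \emph{free} coordinates, for a positive definite matrix $M$.

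By \eqref{E:onept}, as a function of $x_p$ alone $J/(2\lambda)$ differs from $u$ by a constant. So each free coordinate of $F_P$ has, given the others, a density proportional to $e^{-J/(2\lambda V)}$. By Lemma \ref{L:full}, the free coordinates have law $N(\hat x,VM^{-1})$.

Let $h\in H_0$, and let $c$ be the vector of coefficients of $\Pi_Ph$ at the free coordinates. Together with \eqref{E:resid}, the above shows that $F(h)$ is conditionally Gaussian, with mean $\la h,\hat f_D\ra$ and variance
\begin{equation}\label{E:var2}
V\big(c^TM^{-1}c+\|h-\Pi_Ph\|^2\big).
\end{equation}
If $\|g\|_D<\infty$, then $g$ vanishes at the other coordinates of $P$. Writing $x$ for its free coordinates, we have
$$\|g\|_D^2=x^TMx+\|g-\Pi_Pg\|^2,\qquad \la h,g\ra=c^Tx+\la h-\Pi_Ph,\,g-\Pi_Pg\ra.$$
Hence \eqref{E:var2} is $V$ times \eqref{E:var}. The conditional law of $F$ is therefore the law of $\sqrt V\tilde K$ under $\mu_{V^{-1/2}L_D}$, which is \eqref{E:main}.
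\end{proof}

\begin{cor}\label{C:none}
Let $K$ be admissible and $\mathcal Y=\{-1,1\}$. For the hinge, squared hinge, logistic or exponential loss, there are no square-integrable variables $F_p$ and outputs satisfying {\rm(M1)} for which \eqref{E:exact} holds for all finite $D$.
\end{cor}

\begin{proof}
We may arrange (M2), and (M3) is automatic. No function $\ell(y,\cdot)$ is quadratic, so $V=0$ almost surely. But no function $\ell(y,\cdot)$ is minimized at $0$.
\end{proof}

\subsection{Losses depending on the residual}

For regression losses we can also determine the law of the outputs.

\begin{theorem}\label{T:dist}
Let $K$ be admissible, $\mathcal Y=\R$, and $\ell(y,x)=\varphi(y-x)$ a loss. Let $(F,Y)$ be a model in which some $F_p$ is not almost surely $0$. The SVM is exact if and only if
$$\varphi(z)=w(z-z_0)^2+c\qquad\text{for some }w\in(0,\infty],\ z_0\in\R,\ c\ge0,$$
and $(F,Y-z_0)$ is a scaled Gaussian model with noise level $\lambda/w$.
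\end{theorem}

This excludes the absolute, pinball and Huber losses, and, under (M3), the $\epsilon$-insensitive loss.

For the proof, fix $\gamma>0$. Let $m_D$ be the ridge regression solution with parameter $\gamma$, and put
$$\Sigma_D(p,q)=\Big\la K_p,\Big(\mathrm{Id}+\gamma^{-1}\sum_{j\in D}K_{p_j}\otimes K_{p_j}\Big)^{-1}K_q\Big\ra.$$
These are the posterior mean and covariance in \eqref{E:scaled} when $V=1$. Suppose $K_p\neq0$, and let $D_n$ be obtained from $D$ by adding $n$ new observations at $p$, with average $\bar Y_n$. The Gaussian updating rules give
\begin{equation}\label{E:update}
\begin{split}
m_{D_n}(q)&=m_D(q)+\frac{\Sigma_D(p,q)}{\Sigma_D(p,p)+\gamma/n}\big(\bar Y_n-m_D(p)\big),\\
\Sigma_{D_n}(p,p)^{-1}&=\Sigma_D(p,p)^{-1}+n/\gamma.
\end{split}
\end{equation}

\begin{lemma}\label{L:dec}
Suppose no $K_p$ is $0$, and $V\ge0$ is integrable. If for all $p$ and $D$ the law of $F_p$ given $(V,Y_D)$ is $N(m_D(p),V\Sigma_D(p,p))$, then $(F,Y)$ is a scaled Gaussian model with noise level $\gamma$.
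\end{lemma}

\begin{proof}
Let $j\notin D$, and put $p=p_j$, $s=\Sigma_D(p,p)$ and $\beta=s/(s+\gamma)>0$. Compute $\E[e^{i\xi F_p}\mid V,Y_D]$ directly, and also by first conditioning on $Y_j$ as well. By \eqref{E:update},
$$e^{-\xi^2Vs/2}=e^{-\xi^2Vs(1-\beta)/2}\,\E\big[e^{i\xi\beta(Y_j-m_D(p))}\mid V,Y_D\big].$$
So $Y_j$ has conditional law $N(m_D(p),V(s+\gamma))$, as in \eqref{E:scaled}. By induction the outputs have the required joint law. Finally, $F_p$ is the limit in probability of $m_{\{p\}\times\{1,\dots,n\}}(p)$, both here and in \eqref{E:scaled}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{T:dist}]
Sufficiency follows by conditioning on $V$ in \eqref{E:HS}, or in its spline version \cite[Theorem 3.1]{HS} if $w=\infty$.

For necessity, apply Theorem \ref{T:main}. Since $\mathbb P(V>0)>0$, the function $\varphi$ is quadratic, and $w>0$ by (M3). We may assume $z_0=0$. On $\{V=0\}$, part (i) gives $Y_j=0$. If $w=\infty$, then \eqref{E:main} gives $Y_j=F_{p_j}$ and we are done. If $w<\infty$, then \eqref{E:main} and \eqref{E:var} give the hypothesis of Lemma \ref{L:dec} with $\gamma=\lambda/w$.
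\end{proof}

\subsection{Ridge regression with an arbitrary kernel}

For the square loss itself, admissibility can be replaced by an exact condition that involves no topology.

\begin{theorem}\label{T:ridge}
Let $K\not\equiv0$ be any kernel with $H$ separable, and let $\ell(y,x)=(y-x)^2$. Ridge regression is exact for every scaled Gaussian model with noise level $\lambda$. These are the only models for which it is exact if and only if $\dim H\ge2$ and $K$ does not split $\X$.
\end{theorem}

\begin{proof}
The first assertion is \eqref{E:HS} conditioned on $V$. Assume the two conditions on $K$, take an exact model, and let $\gamma=\lambda$.

No $K_p$ is $0$, so \eqref{E:exact} with $D=\{j\}$ shows that $Y_j$ is square-integrable. By (M1) and de Finetti's theorem there is an $\F_p$-measurable random distribution $Q_p$ such that, given $Q_p$ and the outputs at other inputs, the $Y_{p,i}$ are independent with law $Q_p$. Let $n\to\infty$ in \eqref{E:update}. The case $q=p$ and (M2) show that $F_p$ is the mean of $Q_p$. In general we get
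\begin{equation}\label{E:reg}
\E[F_q\mid Y_D,\F_p]=m_D(q)+\frac{\Sigma_D(p,q)}{\Sigma_D(p,p)}\big(F_p-m_D(p)\big).
\end{equation}

Use \eqref{E:reg} to compute $\operatorname{Cov}(F_p,F_q\mid Y_D)$ in both orders. It follows that $\Var(F_p\mid Y_D)/\Sigma_D(p,p)$ has the same value at $p$ and $q$ whenever $\Sigma_D(p,q)\ne0$. On a finite set containing the inputs of $D$ we have the matrix identity $K=\Sigma_D(\mathrm{Id}-N\Sigma_D)^{-1}$, where $\lambda N$ is the diagonal matrix of numbers of observations. So $\Sigma_D$ does not split $\X$, and the ratio is a random variable $v_D$ that does not depend on $p$.

Let $j\notin D$ be an observation at $p$, and $s=\Sigma_D(p,p)$. Compute $\operatorname{Cov}(F_p,Y_j\mid Y_D)$ once by conditioning on $Q_p$ and once by conditioning on $Y_j$:
$$v_Ds=\frac s{s+\lambda}\big(v_Ds+\E[\Var Q_p\mid Y_D]\big).$$
Thus $\E[\Var Q_p\mid Y_D]=\lambda v_D$ for all $D$ and $p$. Hence $V=\lambda^{-1}\Var Q_p$ does not depend on $p$.

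Given $p$, choose $q$ with $K_p,K_q$ linearly independent. Put $\G=\sigma(Y_D,\F_q)$, so that $V$ is $\G$-measurable. Let $m=\E[F_p\mid\G]$ and $\tau=\Sigma_D(p,p)-\Sigma_D(p,q)^2/\Sigma_D(q,q)>0$. By \eqref{E:reg}, applied to $D_n$ with $p$ and $q$ interchanged, $\E[F_p\mid\G,Y_{D_n}]$ is given by the Gaussian formula $m+\tau(\tau+\lambda/n)^{-1}(\bar Y_n-m)$. Therefore
$$\E\big[(F_p-m)e^{i\xi\bar Y_n}\mid\G\big]=\frac\tau\lambda\,\E\big[n(\bar Y_n-F_p)e^{i\xi\bar Y_n}\mid\G\big].$$
Given $\G$ and $Q_p$, the mean of $n(\bar Y_n-F_p)e^{i\xi(\bar Y_n-F_p)}$ is bounded in modulus by $|\xi|\lambda V$ and tends to $i\xi\lambda V$. In the limit,
$$\E\big[(F_p-m)e^{i\xi F_p}\mid\G\big]=i\xi\tau V\,\E\big[e^{i\xi F_p}\mid\G\big].$$
So $F_p$ has law $N(m,\tau V)$ given $\G$, and hence given $(V,Y_D,F_q)$. The same argument applies with $p$ and $q$ interchanged. Lemma \ref{L:full}, applied to $(F_p,F_q)$, now gives the hypothesis of Lemma \ref{L:dec}.

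It remains to show that both conditions are needed. If $K$ splits $\X$, take \eqref{E:scaled} with $V=1$ and double all variables belonging to one part. Exactness persists, but $\E Y_{p,1}^2/(K(p,p)+\lambda)$ now depends on $p$.

If $\dim H=1$ and $K$ does not split $\X$, then $K(p,q)=x_px_q$ with all $x_p\ne0$. Here we use the Poisson--gamma model of credibility theory \cite{Je,KDG}. Let $\Theta$ be gamma distributed with shape and rate $\lambda$. Given $\Theta$, let the $N_j$ be independent Poisson variables with means $x_{p_j}^2\Theta$. Put $F_p=x_p(\Theta-1)$ and $Y_j=(N_j-x_{p_j}^2)/x_{p_j}$. Then
$$\E[F_p\mid Y_D]=x_p\,\frac{\sum_{j\in D}x_{p_j}Y_j}{\lambda+\sum_{j\in D}x_{p_j}^2}=\hat f_D(p).$$
The outputs are discrete and nonconstant, so the model is not of the form \eqref{E:scaled}.
\end{proof}

\section{The Role of the Hypotheses}\label{S:hyp}

\subsection{An exact classifier on the line}

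Let $K(p,q)=e^{-|p-q|}$ on $\R$. Let $F$ be the stationary Markov chain on $\{-1,1\}$ that changes sign at rate $1/2$, whose covariance is $K$, and let $Y_{p,i}=F_p$. Take the hard-margin loss, which is $0$ for $yx\ge1$ and $\infty$ otherwise.

By the Markov property and symmetry, $\E[F_q\mid F_A]$ is an odd function of at most two signs. Such a function is linear, so this conditional expectation is the least-norm interpolant $\sum_{a\in A}c_aK_a(q)$. Inverting the Gram matrix gives
$$F_ac_a=1+\sum_b\frac{K(a,b)^2-K(a,b)F_aF_b}{1-K(a,b)^2},$$
where $b$ runs over the at most two neighbors of $a$ in $A$. Each summand exceeds $-1/2$, so $F_ac_a>0$. These are the Kuhn--Tucker conditions for the hard-margin problem. Hence the SVM is exact, although its loss is not quadratic. The only hypothesis of Theorem \ref{T:main} that fails is that $K^A$ does not split $\X\setminus A$.

If we restrict the inputs to $\mathbb Z$, then also $F_ac_a\le(e+1)/(e-1)$. The Kuhn--Tucker conditions for the hinge loss hold as soon as $0\le2\lambda F_ac_a\le1$. So on $\mathbb Z$ the ordinary hinge SVM is exact for $\lambda\le1/5$. We do not classify the exact models for general losses and non-admissible kernels.

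\subsection{Flat losses}

Condition (M3) cannot be omitted. Take an admissible kernel with $K(p,p)=1$, the $\epsilon$-insensitive loss, a point $p_0$, and a fair random sign $\varsigma$. Let $0<\delta\le\min\{\epsilon,1/(2\lambda)\}$. Put $Y_{p_0,i}=\varsigma(\epsilon+\delta)$, let all other outputs be $0$, and let $F_p=\varsigma\delta K(p_0,p)$. Then $\hat f_D=F$ if $D$ contains an observation at $p_0$, and $\hat f_D=0$ otherwise. So \eqref{E:exact} holds, with a loss that is not quadratic.

\appendix

\section{Proof of Proposition \ref{P:lin}}\label{A:lin}

We show that the characteristic functional of $F$ is radial. The tail estimate in Step 2 is of the kind used for conditional moments in \cite{Br}.

\smallskip
\emph{Step 1: conditional variances.} Fix a finite $A$. For $q\notin A$ put $r_q=K_q-\Pi_AK_q$ and $s_A(q)=\E[F(r_q)^2\mid F_A]/\|r_q\|^2$. Conditioning first on $F_{A\cup\{q\}}$ gives
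$$\E[F(r_q)F(r_{q'})\mid F_A]=K^A(q,q')\,s_A(q).$$
By symmetry, $s_A(q)=s_A(q')$ whenever $K^A(q,q')\ne0$. By admissibility, $s_A(q)=s_A$ does not depend on $q$. Thus
\begin{equation}\label{E:sA}
\E[F(h)^2\mid F_A]=s_A\|h\|^2\qquad\text{for }h\in H_0\cap H_A^\perp.
\end{equation}
With $A=\emptyset$, this shows that $h\mapsto F(h)$ is bounded from $H_0$ to $L^2$.

For each $n$, the family $\{s_A:|A|\le n\}$ is uniformly integrable. Indeed, fix orthonormal $g_0,\dots,g_n\in H_0$. Their span contains a unit vector orthogonal to $H_A$, so $s_A\le\E[\sum_iF(g_i)^2\mid F_A]$.

\smallskip
\emph{Step 2: small increments.} Fix $p\in A$ and an arc $q(\tau)$, $0\le\tau\le1$, meeting $A$ only at $q(0)=p$. For $\tau>0$ put $u_\tau=r_{q(\tau)}/\|r_{q(\tau)}\|$. We claim that $F(u_{\tau_n})^2$ is uniformly integrable along some sequence $\tau_n\to0$.

This is clear if $u_\tau$ converges in $H$ as $\tau\to0$. If it does not, the intermediate value theorem gives $\rho\in(0,1)$ and $\tau_n,\tau_n'\to0$ with $\la u_{\tau_n},u_{\tau'_n}\ra=\rho$. Write
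$$a=F(u_{\tau_n}),\qquad b=F(u_{\tau_n'}),\qquad \delta=\tfrac12\min\{\rho,1-\rho^2\}.$$
If $|b-\rho a|<\delta|a|$, then $|b|\ge\delta|a|$ and $|a-\rho b|\ge\delta|a|$. So, for $R>0$,
$$\delta^2a^2\,1_{\{|a|>R\}}\le(b-\rho a)^2\,1_{\{|a|>R\}}+(a-\rho b)^2\,1_{\{|b|>\delta R\}}.$$
Apply \eqref{E:sA} with $A_n=A\cup\{q(\tau_n)\}$ and $A_n'=A\cup\{q(\tau_n')\}$ to get
$$\delta^2\,\E[a^2;|a|>R]\le\E[s_{A_n};|a|>R]+\E[s_{A'_n};|b|>\delta R].$$
By Step 1 and Chebyshev's inequality, the right side tends to $0$ as $R\to\infty$, uniformly in $n$. This proves the claim.

\smallskip
\emph{Step 3: moving one point.} Let $h=\sum_{p\in A}c_pK_p$. The functional $k\mapsto\E[F(k)e^{iF(h)}]$ vanishes on $H_0\cap H_A^\perp$. It therefore equals $\sum_{p\in A}\alpha_p\la k,K_p\ra$ for unique complex numbers $\alpha_p$.

Replace one point $p$ by $q(\tau)$, keeping the coefficients $c$. Call the resulting vector $h_\tau$ and the corresponding numbers $\alpha(\tau)$. They solve a linear system whose matrix is the Gram matrix, so $\alpha(\tau)\to\alpha$ as $\tau\to0$.

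Put $\epsilon=\|r_{q(\tau)}\|$ and $a=F(u_\tau)$. Then $h_\tau=\Pi_Ah_\tau+c_p\epsilon u_\tau$ and $\E[a\mid F_A]=0$. Taking $k=u_\tau$ and using \eqref{E:sA}, we obtain
\begin{align*}
\alpha_p(\tau)&=\E\Big[a\,\frac{e^{ic_p\epsilon a}-1}{\epsilon}\,e^{iF(\Pi_Ah_\tau)}\Big]\\
&=ic_p\,\E\big[s_Ae^{iF(\Pi_Ah_\tau)}\big]+O\big(\E[a^2\min\{1,\epsilon|a|\}]\big).
\end{align*}
The error tends to $0$ along the sequence of Step 2. So $\alpha_p=ic_p\E[s_Ae^{iF(h)}]$ for every $p\in A$. In other words,
$$\E[F(k)e^{iF(h)}]=i\la k,h\ra\,\E[s_Ae^{iF(h)}].$$

Thus $\phi(h)=\E e^{iF(h)}$ has derivative zero in every direction orthogonal to $h$. It is constant on circles centered at the origin of $H_0$, and so depends only on $\|h\|$. By Schoenberg's theorem \cite{Sch}, a continuous radial positive definite function on an infinite-dimensional inner product space, equal to $1$ at the origin, has the form $\int_{[0,\infty)}e^{-v\|h\|^2/2}\,\pi(dv)$ for a probability measure $\pi$. So the law of $F$ is a mixture of the centered Gaussian laws with covariance $vK$. The strong law of large numbers recovers the mixing variable $V$ from any orthonormal sequence in $H_0$, and $\E V=s_\emptyset<\infty$. \qed

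\section{Two Lemmas on Gaussian Distributions}\label{A:lem}

The first lemma compares the two Burgers equations mentioned in the introduction. It uses Tweedie's formula and the Cole--Hopf transformation.

\begin{lemma}\label{L:burg}
Let $u$ be a proper lower semicontinuous convex function on $\R$, and let $v>0$. Let $X$ be integrable and $N$ an independent standard Gaussian. Suppose that
$$\E\big[X\mid X+\sqrt{vt}\,N\big]=\prox_{tu}\big(X+\sqrt{vt}\,N\big)$$
for all $t$ in a dense subset of an interval $(0,t_0)$. Then $X$ has law $N(a,v\tau)$ for some $a\in\R$ and $\tau\ge0$. If $\tau>0$, then $u(x)=(x-a)^2/(2\tau)$ up to a constant. If $\tau=0$, then $u$ is finite only at $a$.
\end{lemma}

\begin{proof}
The density $\rho(t,z)$ of $X+\sqrt{vt}\,N$ is smooth and positive, and $\rho_t=\frac v2\rho_{zz}$. Put $b=-v\rho_z/\rho$. Differentiating under the integral shows that the conditional mean of $X$ at $z$ is $z-tb(t,z)$. The heat equation gives
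\begin{equation}\label{E:visc}
b_t+bb_z=\frac v2\,b_{zz}.
\end{equation}

For $t$ in the dense set, continuity in $z$ gives $\prox_{tu}(z)=z-tb(t,z)$ for all $z$. If $\xi\in\partial u(x)$, then $\prox_{tu}(x+t\xi)=x$, and so
\begin{equation}\label{E:char}
b(t,x+t\xi)=\xi.
\end{equation}
By continuity, \eqref{E:char} holds for all $t\in(0,t_0)$. Every point $(t,z)$ lies on one of these lines: take $x=\prox_{tu}(z)$ and $\xi=(z-x)/t$. Differentiating \eqref{E:char} in $t$ therefore gives $b_t+bb_z=0$ throughout $(0,t_0)\times\R$.

By \eqref{E:visc}, $b_{zz}=0$, so $\rho(t,\cdot)$ is a Gaussian density. Dividing characteristic functions, we see that $X$ has a law $N(a,v\tau)$ with $\tau\ge0$. Then $b(t,z)=(z-a)/(\tau+t)$, and \eqref{E:char} says that the graph of $\partial u$ lies in the line $x-a=\tau\xi$. Being maximal monotone, it is the whole line. This determines $u$ as stated.
\end{proof}

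The second lemma is standard.

\begin{lemma}\label{L:full}
Let $X$ be an integrable random vector in $\R^n$, $M$ a positive definite matrix, $a\in\R^n$ and $v\ge0$. Suppose that each $X_k$ is, given the other coordinates, Gaussian with mean $a_k-M_{kk}^{-1}\sum_{l\ne k}M_{kl}(X_l-a_l)$ and variance $v/M_{kk}$. Then $X$ has law $N(a,vM^{-1})$.
\end{lemma}

\begin{proof}
We may take $a=0$. Let $\phi(\xi)=\E e^{i\xi\cdot X}$. Gaussian integration by parts in the $k$-th coordinate gives $\E[(MX)_ke^{i\xi\cdot X}]=iv\xi_k\phi(\xi)$. Hence $\nabla\phi(\xi)=-vM^{-1}\xi\,\phi(\xi)$, and $\phi(\xi)=\exp(-v\,\xi^TM^{-1}\xi/2)$.
\end{proof}

\end{document}
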